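\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Partial Relay Cooperation in Large Random Access Networks: Asymptotic Stability Regions and the Gain of Adaptive Flow Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ nodes with Bernoulli traffic that share a collision channel with erasures under slotted ALOHA. A flow controller decides which overheard packets are relayed. We give outer bounds on the stability region that hold for every network, and we prove that they are asymptotically exact when the transmission probabilities are $O(1/N)$. For fixed acceptance probabilities, this holds for every topology. For the best of all causal flow controllers, it holds whenever a small set of nodes can stand in for all the overhearing nodes. The optimal region is then the intersection of a network flow region with the region of ALOHA without relays and with improved links. It is approached by alternating between two fixed controllers. In the same limit, fixed acceptance probabilities lose nothing if the total attempt rate $G$ is at most one. Otherwise they lose at most a factor $e^{G-1}/G$, and a single relay that carries a vanishing share of the traffic can attain this factor.
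\end{abstract}

\section{Introduction}

In network-level cooperation, a node that overhears a failed transmission takes over the packet and forwards it. Under random access this has a cost, because the relay must then contend for the channel. Pappas, Jeon, Yuan, Traganitis and Ephremides \cite{Pappas} therefore gave the relay a flow controller, which accepts an overheard packet with a fixed probability. They found the stability region for one source and one relay, showed that an intermediate acceptance probability can beat both extremes, and proposed larger topologies as a direction for further work. Two questions arise there. Which rates can a large network sustain with partial cooperation? And is a fixed acceptance probability still the right way to cooperate?

The difficulty is that the queues interact. Without relays, the stability region of ALOHA is explicit for two users \cite{TM,Rao}. For more users the exact conditions involve unknown stationary probabilities \cite{Szp}. The union of the regions over all transmission probabilities was found in \cite{Anan} for a special arrival law. The closest result to ours is that of Bordenave, McDonald and Proutiere \cite{BMP}, who obtained an asymptotically exact region for many users with transmission probabilities of order $1/N$. Their users fall into finitely many classes and may have Markov-modulated arrivals, but they do not relay.

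With relays, the analyses that we know of treat two or three coupled queues. There are inner and outer bounds for two sources and one relay \cite{PKET}, and results for two relays with queue-dependent transmission probabilities \cite{DP} or shortest-queue routing \cite{SDK}. Backpressure \cite{TE} handles general topologies, but it needs control over who transmits. Similarly, the classical remedies for the bistability of ALOHA \cite{CH} change the transmission probabilities or block new traffic \cite{LK}. A flow controller can do neither.

\subsection{Contributions}
We answer both questions for large networks with transmission probabilities $O(1/N)$, up to an arbitrarily small fraction of $1/N$ in each arrival rate.

First, we find the stability region for any fixed acceptance probabilities and any topology. No symmetry or class structure is assumed.

Second, we find the region achievable by arbitrary causal flow control, provided that a small set of nodes can stand in for all the overhearing nodes. This covers networks with independent erasures in which each transmission is overheard by many nodes, and networks with few relays. The region is given by two separate conditions, because cooperation has two separate uses. It carries traffic, and it ends congestion by moving the backlog of many nodes into a few.

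Third, we show that the worst-case loss of fixed acceptance probabilities, over all topologies, is exactly the factor $\max\{G,1\}^{-1}e^{\max\{G,1\}-1}$, where $G$ is the total attempt rate. It is unbounded as $G$ grows.

The outer bounds hold for every $N$ and all transmission probabilities. The proofs use the dominant systems of \cite{Rao}. With relays, these need care, since an extra collision can prevent a handover and so leave a queue shorter. We restore monotonicity by a change of time, in the spirit of \cite{Anan}, and then compare the system with Jackson networks.

\subsection{Organization}
Section \ref{sec:model} gives the model and Section \ref{sec:main} the results. Sections \ref{sec:p1}, \ref{sec:p2} and \ref{sec:p3} contain the proofs. Section \ref{sec:num} evaluates an example, and Section \ref{sec:concl} concludes.

\section{System Model}\label{sec:model}

The nodes $V=\{1,\dots,N\}$ have infinite buffers and send packets to a destination $0$. Let $X_i(n)$ be the queue length of node $i$ at the start of slot $n$. In each slot, each nonempty node $i$ transmits with probability $q_i\in(0,1)$, independently of the others. If two or more nodes transmit, nothing is decoded.

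If only $i$ transmits, the slot is \emph{clean for $i$}. A random set $H\subseteq (V\cup\{0\})\setminus\{i\}$ then decodes the packet. This set has law $\nu_i$ and is independent of the past. The laws $\nu_i$ are arbitrary, and we call them the topology. We write $h_i=\nu_i(H\ne\emptyset)$.

If $0\in H$, the packet leaves the network. Otherwise the \emph{flow controller} either hands the packet to one node of $H$ or leaves it at $i$. At the end of the slot, each node $i$ receives a new packet with probability $\lambda_i<1$, independently of everything else.

A flow controller may use the entire past and may randomize. It is \emph{static} if its choice depends only on $(i,H)$ and fresh randomness. A static controller is described by a substochastic matrix $P$, where $P_{ij}$ is the probability that a clean transmission of $i$ ends with the packet at $j\in V$. Note that $1-P_{ii}\le h_i$. The set $\mathcal P$ of these matrices is a product of compact convex sets of rows. The model of \cite{Pappas} is the static case with $N=2$ and $P_{12}=(1-p_{13})p_{12}p_a$ in the notation of that paper.

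Vectors are rows, and inequalities and minima ($\wedge$) are taken coordinatewise. We write $|x|_U=\sum_{j\in U}x_j$ and $|x|=|x|_V$. Put
\[
r_i=\frac{q_i}{1-q_i},\qquad w_i=\log(1+r_i),\qquad G=\sum_{i\in V}w_i,\qquad
W(x)=\exp\Big(\sum_{i:x_i>0}w_i\Big),\qquad L(y)=\sum_{i\in V}\frac{w_i}{r_i}\,y_i .
\]
In state $x$, a slot is idle with probability $1/W(x)$. It is clean for a nonempty node $i$ with probability $r_i/W(x)$. When the $q_i$ are small, $G\approx\sum_i q_i$, and we call $G$ the total attempt rate.

\subsection{Stability Criterion}
\begin{definition}
The network, started from a fixed state, is \emph{stable} if $\sup_n\Pr[|X(n)|>M]\to0$ as $M\to\infty$. The vector $\lambda$ is \emph{stabilizable} if some flow controller makes the network stable.
\end{definition}

Our sufficient conditions give more than this. The system will be a countable Markov chain in which some finite set has a finite mean return time from every state. Stability follows by decomposing at the last visit to that set.

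\section{Main Results}\label{sec:main}

We begin with static controllers. For $s\ge0$, let $y^P(s)$ be the least nonnegative solution of
\begin{equation}\label{eq:traffic}
y=r\wedge(s\lambda+yP).
\end{equation}
This is the traffic equation of a possibly overloaded Jackson network \cite{GM}. One may think of $1/s$ as the probability of an idle slot, and of $y_i/r_i$ as the utilization of node $i$.

The solution is the increasing limit of the iterates of \eqref{eq:traffic} from $0$. It is therefore nondecreasing and concave in $s$, and it lies below every $y\ge0$ with $y\ge r\wedge(s\lambda+yP)$. Define
\begin{gather*}
B^P(s)=\{j: s\lambda_j+(y^P(s)P)_j>r_j\},\qquad \sigma_P=\inf\{s>0:B^P(s)\ne\emptyset\},\\
\mathcal R(P)=\{\lambda: L(y^P(s))\le\log s\ \text{ for all real } s\ge\sigma_P\}.
\end{gather*}
Given $\delta>0$, we write $\lambda^+=\lambda+(\delta/N)\one$.

\begin{theorem}\label{thm:static}
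(a) If a network is stable under the static controller $P$, then $\lambda\in\mathcal R(P)$.

(b) For all $C,\delta>0$ there is $N_0$ with the following property. In every network with $N\ge N_0$ and all $q_i\le C/N$, if $\lambda^+\in\mathcal R(P)$, then the network is stable under the static controller $P$.
\end{theorem}
\begin{proof}
See Section \ref{sec:p1}.
\end{proof}

For general controllers, define the \emph{transport region} and the \emph{escape region}
\begin{align*}
\mathcal T&=\{\lambda: s\lambda+yP\le y\le r \text{ and } L(y)\le\log s\ \text{ for some } P\in\mathcal P,\ s\ge1,\ y\ge0\},\\
\mathcal E&=\Big\{\lambda: \sum_i w_i\min\Big(1,\frac{s\lambda_i}{h_ir_i}\Big)\le\log s\ \text{ for all real } s\ge\min_i\frac{h_ir_i}{\lambda_i}\Big\}.
\end{align*}
Nodes with $\lambda_i=0$ are omitted in $\mathcal E$. For each $s$, the condition in $\mathcal T$ is a linear program in the flows $y_iP_{ij}$. The region $\mathcal E$ is $\mathcal R(P)$ for the network without relays in which node $i$ reaches the destination with probability $h_i$.

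\begin{definition}
A set $K\subseteq V$ is an \emph{$\varepsilon$-cover} if $|K|\le\varepsilon N$ and $\nu_i\big(H\cap(K\cup\{0\})\neq\emptyset\big)\ge(1-\varepsilon)h_i$ for all $i\notin K$.
\end{definition}

\begin{theorem}\label{thm:dyn}
(a) In every network, every stabilizable $\lambda$ belongs to $\mathcal T\cap\mathcal E$.

(b) For all $C,\delta>0$ there are $\varepsilon>0$ and $N_0$ with the following property. In every network with $N\ge N_0$, all $q_i\le C/N$ and an $\varepsilon$-cover $K$, if $\lambda^+\in\mathcal T\cap\mathcal E$, then $\lambda$ is stabilizable. It suffices to alternate between two static controllers, using a timer and one bit that tells whether the total backlog outside $K$ exceeds a threshold.
\end{theorem}
\begin{proof}
See Section \ref{sec:p2}.
\end{proof}

\begin{remark}
If at most $\varepsilon N$ nodes are able to relay, they form an $\varepsilon$-cover. A cover also exists when erasures are independent and every clean transmission is decoded on average by at least $D=(2/\varepsilon)\log(2/\varepsilon^2)$ nodes of $V$. To see this, use the standard argument for dominating sets and select each node with probability $\varepsilon/2$. A clean transmission misses all selected nodes with probability at most $e^{-\varepsilon D/2}=\varepsilon^2/2$. By Markov's inequality, on average at most $\varepsilon N/2$ nodes violate the covering condition. Add these to the selected nodes.
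\end{remark}

The last theorem measures what static controllers lose. It needs no cover. Let $g(G)=1$ for $G\le1$ and $g(G)=e^{G-1}/G$ for $G\ge1$.

\begin{theorem}\label{thm:gap}
(a) In every network with $N\ge N_0(C,\delta)$ and all $q_i\le C/N$, if $g(G)\lambda^+$ is stabilizable, then some static controller stabilizes $\lambda$.

(b) Fix $G_0\ge1$ and $p\in(0,1)$, and let all $q_i=G_0/N$. Let nodes $1,\dots,N-1$ be sources with arrival rate $\Lambda/N$ that overhear nothing and reach the destination with probability $p$. Let node $N$ be a relay without traffic that decodes all their clean transmissions and has a perfect link to the destination. As $N\to\infty$, the supremum of the stable values of $\Lambda$ tends to
\[
pG_0e^{-G_0}\ \text{ for static controllers},\qquad \min\{p/e,\ G_0e^{-G_0}\}\ \text{ for arbitrary controllers}.
\]
The ratio is $g(G_0)$ when $p\le1/g(G_0)$. Hence the factor in (a) cannot be improved.
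\end{theorem}
\begin{proof}
See Section \ref{sec:p3}.
\end{proof}

\begin{remark}
The regions $\mathcal R(P)$, $\mathcal T$ and $\mathcal E$ are closed under decreasing $\lambda$. So if all $\lambda_i\ge c/N$, the inner and outer bounds of Theorems \ref{thm:static} and \ref{thm:dyn} agree within the factor $1+\delta/c$.
\end{remark}

\section{Proof of Theorem \ref{thm:static}}\label{sec:p1}

\subsection{A change of time}
For each $S\subseteq V$, take an independent Poisson clock of rate $\prod_{i\in S}r_i$, with rate $1$ for $S=\emptyset$. A ring of clock $S$ is \emph{effective} if all nodes in $S$ are nonempty. An effective ring produces one slot in which exactly the nodes of $S$ transmit. Other rings do nothing.

In state $x$ the effective rings have total rate $W(x)\in[1,e^G]$. The next one belongs to $S$ with probability $\prod_{i\in S}r_i/W(x)$, which is the ALOHA probability of the transmitting set $S$. Thus the sequence of slots has the correct law. We call this continuous time \emph{virtual time} and denote it by $u$.

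For a static controller, attach to each ring an arrival vector. Attach also a destination for the packet if $S=\{i\}$. Each ring then acts monotonically on the state. Indeed, let $x\le x'$. If the ring is effective for both states, they receive the same increment. If it is effective only for $x'$, then the only coordinate that can decrease is $x'_i$ with $S=\{i\}$, and in that case $x_i=0<x_i'$.

\subsection{The outer bound}
Suppose $\lambda\notin\mathcal R(P)$. Let $s^*=\sup\{s:L(y^P(s))>\log s\}$. Since $y^P$ is continuous on $(0,\infty)$, we have $\sigma_P<s^*\le e^G$ and $L(y^P(s^*))=\log s^*$. Hence $B=B^P(s^*)$ is nonempty.

Let $y^B(s)$ be the least vector that equals $r$ on $B$ and satisfies \eqref{eq:traffic} off $B$. For $s\le s^*$ we have $y^B(s)\le y^P(s^*)$. So the truncation at $r$ is inactive off $B$, and $y^B$ is affine on $(0,s^*]$. For $s\le s^*$ close to $s^*$ we have $B\subseteq B^P(s)$, and so $y^B(s)=y^P(s)$. The function $L(y^B(s))-\log s$ is thus convex on $(0,s^*]$, zero at $s^*$, and positive at points arbitrarily close to $s^*$. It follows that
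\begin{equation}\label{eq:below}
L(y^B(s))>\log s\qquad(0<s<s^*).
\end{equation}

Consider the dominant system in which the nodes of $B$ are always nonempty and the other nodes start empty. By monotonicity, its state increases stochastically in $u$. So the mean of $W$ increases to a limit $t$, and $r_j\Pr[j\text{ is nonempty}]$ increases to a limit $y_j$. Jensen's inequality gives $L(y)\le\log t$.

Let $I_j(u)$ count the packets placed in queue $j$ by time $u$. A packet that stays at $j$ after a clean slot is counted as leaving and entering again. Emptying the queues outside $B$ every $D$ time units can only decrease $I_j$, and it makes successive periods independent and identically distributed. The law of large numbers, followed by $D\to\infty$, gives
\begin{equation}\label{eq:inflow}
\liminf_{u\to\infty} I_j(u)/u\ \ge\ f_j:=t\lambda_j+(yP)_j\quad\text{almost surely}.
\end{equation}

Let $S_j(u)$ count the rings of clock $\{j\}$. Take $j\notin B$, and let $v$ be the supremum of the times up to $u$ at which queue $j$ is empty. At least $I_j(v-)+S_j(u)-S_j(v)$ rings of $\{j\}$ are effective by time $u$. Their mean rate tends to $y_j$, so Fatou's lemma gives $y_j\ge r_j\wedge f_j$.

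Therefore $y\ge y^B(t)$, and $L(y^B(t))\le\log t$. By \eqref{eq:below}, $t\ge s^*$. Then $y\ge y^P(s^*)$, so $f_j>r_j$ for every $j\in B$.

By \eqref{eq:inflow}, $I_j(u)-S_j(u)\to\infty$ for $j\in B$. Choose $M$ so that, with positive probability, these differences exceed $-M$ at all times. Start the true system with at least $M$ packets at each node of $B$. On this event, induction over the rings shows that it stays above the dominant system off $B$, and that $X_j(u)\ge M+I_j(u)-S_j(u)>0$ on $B$.

Such a starting state can be reached from any state. Indeed, $y^P$ is the least solution of \eqref{eq:traffic}, so every node of $B$ is reachable along positive entries of $P$ from a node with $\lambda_i>0$. Thus $|X(n)|\to\infty$ with positive probability, which proves (a).

\subsection{Comparison with a Jackson network}\label{sec:comp}
From here to the end of Section \ref{sec:p2}, except in the proof of Theorem \ref{thm:dyn}(a), we assume that $C\ge1$, that $q_i\le C/N$, and that $N$ is large. Then $r_i\le2C/N$ and $G\le 2C$.

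Under the hypothesis of Theorem \ref{thm:static}(b) or \ref{thm:dyn}(b), we have $\sigma\lambda^+\le r$ for some $\sigma\ge1$, namely $\sigma_P$ or the value of $s$ in $\mathcal T$. Hence $\lambda^+_j\le2C/N$ and $\sigma\le2C/\delta$. Set
\[
\beta=\frac\delta4,\qquad \eta=\frac{\beta}{4C},\qquad \gamma=\frac{\delta}{24C},\qquad \alpha=\tfrac12\log(1+\gamma),\qquad \varepsilon=\frac{\alpha}{2C}.
\]
These choices give
\begin{equation}\label{eq:slack}
(1+\gamma)^2s\lambda_j+\beta/N\le(1-\varepsilon)s\lambda_j^+\qquad(s\ge1).
\end{equation}

The letters $a,b$ denote fixed positive integers. Constants $c>0$ and those in $O(\cdot)$ depend only on $C,\delta,a,b$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $\exp(-N^c)$. We often use the following consequence of the Chernoff bound: in a virtual time $u\ge\sqrt N$, w.h.p.\ the number of slots lies between $u/2$ and $O(u)$, and the number of arrivals is $O(u)$.

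A \emph{certificate} $(Q,s,B,y)$ consists of a substochastic matrix $Q$, a number $1\le s=O(1)$, a set $B\subseteq V$ with complement $U$, and a vector $0\le y\le r$ with $y=r$ on $B$, such that
\begin{equation}\label{eq:cert}
s\lambda_j+\beta/N+(yQ)_j\le y_j\qquad(j\in U).
\end{equation}
It \emph{dominates} the static controller $P$ if $P_{ij}\le Q_{ij}$ for all $i\in V$ and $j\in U$.

Given a certificate, put $z_j=(1-\eta)y_j$ and $\kappa_j=z_j-\sum_{i\in U}z_iQ_{ij}$ for $j\in U$. By \eqref{eq:cert},
\begin{equation}\label{eq:kappa}
\kappa_j\ge s\lambda_j+\sum_{i\in B}r_iQ_{ij}+\frac{\beta}{2N}.
\end{equation}
Let $Y$ be the Jackson network on $U$ with external arrival rates $\kappa_j$, service rates $r_j$, and routing matrix $Q_U$, the restriction of $Q$ to $U$. Since $z=\kappa+zQ_U$ with $\kappa>0$, we have $Q_U^n\to0$. The loads $\rho_j=z_j/r_j$ lie in $[\eta,1-\eta]$, and the stationary law is $\pi(x)=\prod_j(1-\rho_j)\rho_j^{x_j}$ \cite{Jackson}.

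Let $d_j$ be the mean number of services that a customer at $j$ receives before leaving, and put $F(x)=\sum_{j\in U}d_jx_j$. Since $\sum_j\kappa_jd_j=\sum_jz_j\le2C$, we have $1\le d_j\le N/\eta$.

\begin{lemma}\label{lem:jackson}
Let $Y(0)=x$.

(i) If $|x|_U\le N^a$ and $u\ge N^{a+2}$, the law of $Y(u)$ is within $e^{-N}$ of $\pi$ in total variation.

(ii) For all $x$ and $u\ge1$, $\ \E F(Y(u))\le F(x)+O(N^2)-c\,(u/N)\,\one\{\max_{j\in U}x_j\ge u\}$.
\end{lemma}
\begin{proof}
(i) Write $D_jf(x)=f(x+e_j)-f(x)$. The M/M/1 queue with unit service rate and load $\rho$ has spectral gap $(1-\sqrt\rho)^2$, and Poincar\'e inequalities tensorize \cite{Liggett}. Thus $\operatorname{Var}_\pi f\le O(1)\sum_j\pi((D_jf)^2)$. The external arrivals alone contribute $\frac12\sum_j\kappa_j\pi((D_jf)^2)$ to the Dirichlet form of $Y$, and this is at least $(c/N)\operatorname{Var}_\pi f$. So the semigroup contracts centered functions in $L^2(\pi)$ by the factor $e^{-cu/N}$; reversibility is not needed. The distance in question is therefore at most $\pi(x)^{-1/2}e^{-cu/N}$, and $\pi(x)\ge\eta^{N+N^a}$.

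(ii) Add the customers $x$, with lowest priority, to a stationary copy $Y^*$. The resulting network dominates $Y$, and $\E F(Y^*)=O(N^2)$. Each service of an added customer lowers $F$ by one in expectation. Suppose $x_j\ge u$. By Markov's inequality, with probability at least $1-\eta/2$ node $j$ completes fewer than $u$ services by time $u$, so that it holds added customers throughout. Also $Y^*_j=0$ with probability at least $\eta$ at each time. The added customers thus receive at least $r_ju\eta/2$ services in expectation, and $r_j\ge\beta/N$.
\end{proof}

\begin{lemma}\label{lem:couple}
Run the network from $x$ under static controllers dominated by the certificate, with switches allowed at stopping times. Let $\tau$ be the first virtual time at which $W(X)>s$.

(i) $X$ can be coupled with $Y$, started from $x$ on $U$, so that w.h.p.\ $\sum_{j\in U}(X_j(u)-Y_j(u))^+=O(\sqrt N)$ for all $u\le\tau\wedge N^b$.

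(ii) If $|x|_U\le N^a$, then w.h.p.\ $\log W(X(u))\le L(y)+\alpha$ and $|X(u)|_U\le N^2$ whenever $N^{a+2}\le u\le\tau\wedge N^b$.
\end{lemma}
\begin{proof}
(i) Cut virtual time into blocks of length $\ell=\sqrt N$. For each block, prepare a stack of $J=\lceil(s+\eta/2)\ell\rceil$ independent Bernoulli arrival vectors. By \eqref{eq:kappa},
\[
-J\log(1-\lambda_j)\le\ell\kappa_j',\qquad\text{where }\ \kappa_j'=\kappa_j-\sum_{i\in B}r_iQ_{ij}.
\]
We can therefore add extra packets to each stack so that its totals at the nodes $j\in U$ are independent Poisson variables with means $\ell\kappa'_j$.

Give each node $i\in U$ a list of independent exponential service times of rate $r_i$, and a list of independent routing marks drawn from row $i$ of $Q$. Give the rings of the clocks $\{i\}$, $i\in B$, such marks too.

We define two networks $Y$ and $\widehat Y$ on $U$. Both start from $x$ and use the same lists. Both receive a customer at $j\in U$ when a clock $\{i\}$, $i\in B$, rings with mark $j$. The network $Y$ receives the packets of each stack at independent uniform times in the block. It is therefore exactly the Jackson network above.

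The network $\widehat Y$ is built together with $X$. For $i\in U$, the service completions of $\widehat Y$ at $i$ act as the rings of clock $\{i\}$. The other clocks are unchanged. By domination, we can couple the outcome of each clean slot with its mark so that the packet ends at $j\in U$ only if the mark is $j$. Each slot of $X$ uses the next vector in the current stack, and $\widehat Y$ receives that vector at the same moment. The rest of the stack enters $\widehat Y$ at the end of the block.

Every step preserves $X\le\widehat Y$ on $U$. In particular, a node that is nonempty in $X$ is busy in $\widehat Y$. Service times are memoryless, and unused marks and vectors are independent of the history of $(X,\widehat Y)$. So $X$ has the correct law. If $X$ needs more than $J$ vectors in a block, we abandon the coupling and continue $X$ with fresh randomness. Before $\tau$, slots occur at rate at most $s$, so w.h.p.\ this does not happen by time $\tau\wedge N^b$.

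Corresponding external arrivals in $Y$ and $\widehat Y$ are at most $\ell$ apart. We claim that the same holds for the $k$th service completion at each node; this is a known monotonicity property \cite{BF}. That completion time is the $k$th service time plus the later of the $(k-1)$st completion and the $k$th arrival at the node. Induction over the completions of one network, in their order of occurrence, shows that each occurs at most $\ell$ later in the other network. The claim follows by symmetry.

Consequently $\sum_j|\widehat Y_j(u)-Y_j(u)|$ is at most twice the number of events of $Y$ in $[u-\ell,u+\ell]$. These events have total rate at most $4C$. So w.h.p.\ their number is $O(\ell)$ for all $u\le N^b$.

(ii) Under $\pi$, the sum $\sum_{j\in B}w_j+\sum_{j\in U}w_j\one\{Y_j>0\}$ has mean at most $L(y)$, and its terms are independent and at most $2C/N$. By Hoeffding's inequality it is w.h.p.\ at most $L(y)+\alpha/2$. Also, w.h.p.\ every $Y_j\le N/2$. By Lemma \ref{lem:jackson}(i), w.h.p.\ both bounds hold at all integer times in $[N^{a+2},N^b]$. The events between integer times, and the difference in (i), affect only $O(\sqrt N)$ customers. They change the sum by $O(N^{-1/2})$.
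\end{proof}

\subsection{Recovery from an arbitrary state}
We now apply a sequence of certificates with decreasing values of $s$.

\begin{lemma}\label{lem:ladder}
Let $Q$ be substochastic and $1\le\sigma\le2C/\delta$. Suppose that for each $s\ge\sigma$ there are a set $B(s)$, nondecreasing in $s$, and a vector $0\le y(s)\le r$ equal to $r$ on $B(s)$, such that
\[
(1-\varepsilon)s\lambda^++y(s)Q\le y(s)\ \text{ off }B(s),\qquad L(y(s))\le\log s+\alpha .
\]
Let $U=V\setminus B(\sigma)$. Run the network from $x$ under a static controller $P$ with $P_{ij}\le Q_{ij}$ for all $i\in V$, $j\in U$. Then there is an integer $b_0=b_0(C,\delta)\ge2$ such that:

(i) if $|x|_U\le N^a$, then w.h.p.\ $W(X(u))\le(1+\gamma)\sigma$ for all $u\in[N^{a+b_0},N^b]$;

(ii) for every $x$, the mean number of slots until $|X|_U\le N^{b_0}$ is at most $N^{b_0}|x|_U$.
\end{lemma}
\begin{proof}
Fix an integer $m\ge1$ with $(1+\gamma)^m\ge e^{2C}$. Put $\sigma_k=\sigma(1+\gamma)^{m-k}$ and $s_k=(1+\gamma)^2\sigma_k$. By \eqref{eq:slack}, for $1\le k\le m$ the tuple $(Q,s_k,B(\sigma_k),y(\sigma_k))$ is a certificate that dominates $P$. Let $U_k$ and $F_k$ be its set $U$ and its function $F$, and let $U_0=\emptyset$. Then $U_0\subseteq U_1\subseteq\dots\subseteq U_m=U$, and $L(y(\sigma_k))+\alpha\le\log s_{k+1}$.

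(i) We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
|x|_{U_k}\le N^a\quad\Longrightarrow\quad\text{w.h.p. } W\le s_{k+1}\text{ on }[N^{a+4k},N^b].
\end{equation}
For $k=0$ this holds because $W\le e^G\le s_1$. For $k\ge1$, let $u_0=N^{a+4(k-1)}$. W.h.p.\ $W\le s_k$ on $[u_0,N^b]$ and $|X(u_0)|_{U_k}\le Nu_0$. Apply Lemma \ref{lem:couple}(ii) with the $k$th certificate from time $u_0$. Since $u_0+N^3u_0\le N^{a+4k}$, we obtain \eqref{eq:ind}. The case $k=m$ gives (i) for any $b_0\ge4m$.

(ii) Let $M_k=N^{10m(k+1)}$ and $\Phi=\sum_{k=1}^mN^{-3k}F_k$. Suppose $|x|_U>NM_m$, and let $k\ge1$ be the least index with $\max_{j\in U_k}x_j\ge M_k$. Then $|x|_{U_{k-1}}\le NM_{k-1}$. Put $u_0=N^{4k}M_{k-1}$ and $u_1=u_0+M_k/2$. By \eqref{eq:ind}, w.h.p.\ $W\le s_k$ on $[u_0,u_1]$. Also, w.h.p.\ some queue in $U_k$ still holds $M_k/2$ packets at time $u_0$.

Over a time $u\ge1$, the change in any $F_l$ has $L^2$ norm $O(Nu)$, both for $X$ and for the Jackson networks, uniformly in the starting state. By the Cauchy--Schwarz inequality, the exceptional events therefore contribute $o(1)$ to the expectations below.

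For $l\le k$ we have $s_l\ge s_k$. Apply Lemmas \ref{lem:couple}(i) and \ref{lem:jackson}(ii) on $[u_0,u_1]$ with the $l$th certificate. This gives
\[
\E F_l(X(u_1))-F_l(x)\le O(Nu_0)-c\,(M_k/N)\one\{l=k\}.
\]
For $l>k$ the same difference is $O(NM_k)$. Hence
\[
\E\Phi(X(u_1))-\Phi(x)\le O(N^{4k+1-10m}M_k)-cN^{-3k-1}M_k+O(N^{-3k-2}M_k)\le-N^{-3m-2}u_1 .
\]
Repeat this step until $|X|_U\le NM_m$ and sum the inequalities, as in the state-dependent form of Foster's criterion \cite{MT}. The mean virtual time needed is at most $N^{3m+2}\Phi(x)=O(N^{3m+3}|x|_U)$. Slots occur at rate at most $e^{2C}$, so $b_0=10m(m+1)+1$ suffices.
\end{proof}

To prove Theorem \ref{thm:static}(b), compute $y^P$, $B^P$ and $\sigma_P$ for the rates $\lambda^+$. Apply Lemma \ref{lem:ladder} with $Q=P$, $\sigma=\sigma_P$, $y(s)=y^P(s)$ and $B(s)=B^P(s)$. By continuity $B^P(\sigma_P)=\emptyset$, so $U=V$. By part (ii) of the lemma, the finite set $\{x:|x|\le N^{b_0}\}$ has a finite mean return time from every state. This completes the proof.

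\section{Proof of Theorem \ref{thm:dyn}}\label{sec:p2}

\subsection{The outer bound}
Let some controller make the network stable. Since $|X(n)|\le|X(0)|+Nn$, stability implies $\E|X(n)|/n\to0$.

Average over the first $n$ slots, and pass to a subsequence along which the averages converge. Let $1/s$ be the limiting probability of an idle slot, so that $1\le s\le e^G$. Let $\chi_i$ be the limiting probability of a clean slot for $i$. Then $\chi_i\le r_i/s$.

Given the past and that a slot is clean for $i$, the law of the next holder of the packet is row $i$ of a matrix in $\mathcal P$. By convexity and compactness, the limiting flows are $\chi_iP_{ij}$ for some $P\in\mathcal P$. Conservation of packets gives $\chi=\lambda+\chi P$.

In state $x$, the clean-slot probabilities weighted by $w_i/r_i$ sum to $W(x)^{-1}\log W(x)$. This is a concave function of $1/W(x)$, so $L(\chi)\le s^{-1}\log s$. Taking $y=s\chi$ shows that $\lambda\in\mathcal T$.

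Next, let $X'$ be the system in which a packet leaves the network whenever $H\ne\emptyset$. Couple it with $X$ slot by slot, using the same initial state, arrivals, transmission decisions and decoding sets. Then $X'\le X$ at all times. Indeed, suppose $X_i'=X_i>0$ and a packet leaves node $i$ in $X$. The slot is then clean for $i$ in $X'$ as well, and $H\ne\emptyset$, so the packet also leaves in $X'$. Thus $X'$ is stable, and Theorem \ref{thm:static}(a) gives $\lambda\in\mathcal E$.

\subsection{The two static controllers}
We use the constants of Section \ref{sec:comp}. Let $K$ be an $\varepsilon$-cover and $U=V\setminus K$. Then $\sum_{j\in K}w_j\le\alpha$. Since $\lambda^+\in\mathcal T$, there are $P$, $\sigma$ and $y$ with
\[
\sigma\lambda^++yP\le y\le r,\qquad L(y)\le\log\sigma .
\]

The \emph{evacuation controller} $P^{\rm e}$ hands a packet to a node of $K$ whenever the packet was sent from $U$, missed the destination and was decoded in $K$. It makes no other handovers. For $j\in U$ we have $P^{\rm e}_{jj}\le1-(1-\varepsilon)h_j$, and $P^{\rm e}_{ij}=0$ for $i\ne j$.

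We check that Lemma \ref{lem:ladder} applies to $P^{\rm e}$. Let $y'_j(s)=r_j\wedge(s\lambda_j^+/h_j)$ and $\sigma'=\min_jh_jr_j/\lambda_j^+$. Since $\sigma\lambda_j^+\le y_j(1-P_{jj})\le y_jh_j$, we have $\sigma\le\sigma'$ and $L(y'(\sigma))\le\log\sigma$. Since $\lambda^+\in\mathcal E$, the inequality $L(y'(s))\le\log s$ holds for $s\ge\sigma'$. On $[\sigma,\sigma']$ its left side is linear and its right side is concave, so it holds there too. The lemma therefore applies with the matrix $\operatorname{diag}(1-(1-\varepsilon)h_j)$, the sets $B(s)=K\cup\{j:s\lambda_j^+>h_jr_j\}$, and the vectors $y'(s)$ raised to $r$ on $K$. Note that $B(\sigma)=K$.

The \emph{transport controller} $P^{\rm t}$ follows $P$, but carries out each handover from node $i$ only with probability $\theta_i$. Here $\theta_i=1-\varepsilon$ on $U$ and $\theta_i=(1-\varepsilon)y_i/r_i$ on $K$. The second choice keeps a backlogged node of $K$ from flooding the others.

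Let $Q_{ij}=\theta_iP_{ij}+(1-\theta_i)\one\{i=j\}$, so that $P^{\rm t}\le Q$ entrywise. Let $\hat y$ equal $y$ on $U$ and $r$ on $K$, and put $\hat s=(1+\gamma)^2\sigma$. Since $\hat y_i\theta_i=(1-\varepsilon)y_i$ for every $i$, \eqref{eq:slack} gives
\begin{equation}\label{eq:hat}
\hat y-\hat yQ=(1-\varepsilon)(y-yP)\ge\hat s\lambda+(\beta/N)\one
\end{equation}
in all coordinates, including those in $K$. So $(Q,\hat s,K,\hat y)$ is a certificate, and $L(\hat y)\le\log\sigma+\alpha$. It dominates $P^{\rm t}$. It also dominates $P^{\rm e}$, because $Q_{jj}\ge1-(1-\varepsilon)h_j$ on $U$.

\subsection{The switching rule}
Let $T_1=N^{2b_0+4}$, $T_2=N^3T_1$ and $M=T_1+T_2$. The controller evacuates until $|X|_U\le N^{b_0}$. It then runs a \emph{frame}, consisting of $T_1$ slots of evacuation followed by $T_2$ slots of transport. Then it repeats. The queues and the timer form a Markov chain.

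Consider a frame that starts from a state $x$ at virtual time $0$. We claim that w.h.p.
\begin{equation}\label{eq:frame}
W\le(1+\gamma)\sigma\text{ throughout the transport phase},\qquad |X|_U\le N^2\text{ at the end of the frame}.
\end{equation}
Put $u_0=N^{2b_0}$, $u_1=u_0+N^{2b_0+3}$ and $b=2b_0+8$. W.h.p.\ the evacuation phase is still running at time $u_1$, the frame ends before time $N^b$, and $|X(u_0)|_U\le Nu_0$. By Lemma \ref{lem:ladder}(i), w.h.p.\ $W\le(1+\gamma)\sigma$ on $[u_0,u_1]$.

Now apply Lemma \ref{lem:couple}(ii) from time $u_0$ with the certificate $(Q,\hat s,K,\hat y)$, which dominates both controllers. For this purpose, continue with transport after the frame ends. Let $\tau$ be the first time after $u_0$ at which $W>\hat s$. W.h.p.\ $\tau>u_1$, and for $u_1\le u\le\tau\wedge N^b$ we have $|X(u)|_U\le N^2$ and
\[
W(X(u))\le\sigma e^{2\alpha}=(1+\gamma)\sigma<\hat s .
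\]
This excludes $\tau\le N^b$ and proves \eqref{eq:frame}.

When \eqref{eq:frame} holds, the next frame starts at once. In any case $|X|_U$ is polynomial in $N$ at the end of the frame. By Lemma \ref{lem:ladder}(ii), the mean number of slots between this frame and the next is therefore at most $1$.

\subsection{The queues of the cover}
It remains to show that $K$ sheds the packets that it absorbs. Let $\Theta$ be the mean number of idle slots in the transport phase, and $\chi_i$ the mean number of slots in that phase that are clean for $i$. Then $\chi_i\le\Theta r_i$, with equality if $i$ is never empty. By \eqref{eq:frame}, $\Theta\ge T_2/\hat s$.

A queue grows by at most $2$ per slot. So each $j\in U$ starts the transport phase with at most $3T_1\le\beta\Theta/N$ packets. Conservation of packets and \eqref{eq:hat} give
\[
\chi_j\le T_2\lambda_j+\beta\Theta/N+(\chi Q)_j\le\Theta(\hat y-\hat yQ)_j+(\chi Q)_j\qquad(j\in U).
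\]
The vector $v=\chi-\Theta\hat y$ is nonpositive on $K$, so $v_U\le v_UQ_U$. Since $Q_U^n\to0$, it follows that $\chi\le\Theta\hat y$ on all of $V$.

Let $j\in K$ and $x_j>M$. Then $j$ is never empty during the frame, so $\chi_j=\Theta\hat y_j$. By \eqref{eq:hat}, the mean change of its queue over the frame is at most
\begin{equation}\label{eq:driftK}
2T_1+T_2\lambda_j+(\chi Q)_j-\chi_j\le2T_1-\beta\Theta/N\le-N^2 .
\end{equation}

Let $\varphi$ vanish on $[0,M]$, and let its derivative rise linearly from $0$ to $1$ on $[M,M+2M^2]$ and equal $1$ thereafter. A queue changes by at most $2M$ during a frame, so the second-order Taylor term of $\varphi$ is at most $1$. Between frames, a queue grows by at most $2$ in expectation. By \eqref{eq:driftK}, the mean change of $\sum_{j\in K}\varphi(X_j)$ from the start of one frame to the start of the next is at most
\[
3N-N^2\sum_{j\in K}\varphi'(x_j).
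\]
This is at most $-1$ unless $x_j<M+2M^2$ for all $j\in K$. Only finitely many states at the start of a frame satisfy the latter condition.

By Foster's criterion, this finite set is reached after a number of frames with finite mean. Successive frames start at most $M+1$ slots apart on average. By Lemma \ref{lem:ladder}(ii), a frame starts within a finite mean time from every state. The network is therefore stable.

\section{Proof of Theorem \ref{thm:gap}}\label{sec:p3}

\subsection{The bound for all topologies}
Write $g=g(G)$ and $G'=\max\{G,1\}$. By Theorems \ref{thm:dyn}(a) and \ref{thm:static}(b), it suffices to show that if $\lambda\in\mathcal T$, then $\lambda/g\in\mathcal R(P)$ for some $P$.

Let $(P,s,y)$ be as in the definition of $\mathcal T$. We may assume $\lambda\ne0$, so that $s>1$. Since $y^P(s)\le y$, we have $B^P(s)=\emptyset$ and $\sigma_P\ge s$. Put $\omega=(\log s)/s\le1/e$. By concavity,
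\[
L(y^P(t))\le\min\{G',\omega t\}\qquad(t\ge s).
\]

We claim that the right side is at most $\log(gt)$. If $s\ge G'/\omega$, then $\log s\ge G'$ and the claim is clear. Otherwise, the convex function $\omega t-\log t$ vanishes at $t=s$. At $t=G'/\omega$ it is at most $G'-\log G'-1=\log g$. Beyond that point, $G'-\log t$ decreases. This proves the claim.

Replacing $\lambda$ by $\lambda/g$ turns $y^P(t)$ into $y^P(t/g)$ and multiplies $\sigma_P$ by $g$. Hence $\lambda/g\in\mathcal R(P)$.

\subsection{The single-relay network}
Here all nodes have the same $r$ and $w$, with $Nr\to G_0$ and $Nw\to G_0$. All $h_i=1$, and $\{N\}$ is an $\varepsilon$-cover for large $N$.

\emph{Arbitrary controllers.} If $\lambda\in\mathcal E$, taking $s=Nr/\Lambda$ gives $\Lambda\le Nre^{-(N-1)w}$. If $\lambda\in\mathcal T$, summing the coordinates of $s\lambda+yP\le y$ gives
\[
s\Lambda(1-1/N)\le p|y|+r\le p(r/w)\log s+r ,
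\]
so $\Lambda\le p/e+o(1)$.

Conversely, let $\Lambda'=\Lambda+\delta<\min\{p/e,G_0e^{-G_0}\}$. For large $N$, the vector $(\Lambda'/N)\one$ lies in $\mathcal E$. It also lies in $\mathcal T$: take no handovers, $s=e$ and $y_i=1/N$. It is at least $\lambda^+$, so Theorem \ref{thm:dyn}(b) applies.

\emph{Static controllers.} Fix $\Lambda>0$ and let $\lambda\in\mathcal R(P)$. Each source has
\[
y_i^P(s)=r\wedge\frac{s\Lambda}{N(p+P_{iN})}.
\]
At $s=\sigma_P\ge1$ no node is overloaded, and each source has $y_i^P\ge\Lambda/N$. The constraint at the relay then gives $\sum_{i<N}P_{iN}\le Nr/\Lambda=O(1)$. So all but $O(\sqrt N)$ sources have $P_{iN}<N^{-1/2}$.

These sources are overloaded at $s=Nr(p+N^{-1/2})/\Lambda$. Hence $s\ge\sigma_P$ and $(N-O(\sqrt N))w\le\log s$, which gives $\Lambda\le pG_0e^{-G_0}+o(1)$.

Conversely, let $\Lambda'=\Lambda+\delta<pG_0e^{-G_0}$ and make no handovers. For the rates $(\Lambda'/N)\one$ and large $N$, we have $\sigma_P=Nrp/\Lambda'\ge e^{Nw}$. So these rates lie in $\mathcal R(P)$, and Theorem \ref{thm:static}(b) applies.

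\section{Numerical Results}\label{sec:num}

Table \ref{tab} evaluates the limits of Theorem \ref{thm:gap}(b) for $p=0.1$. The entries come from the formulas, not from simulation.

\begin{table}[h]
\caption{Limiting stable throughput of the single-relay network, $p=0.1$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$G_0$ & Best static controller & Best controller & Ratio & $g(G_0)$\\ \hline
1 & 0.0368 & 0.0368 & 1.00 & 1.00\\
2 & 0.0271 & 0.0368 & 1.36 & 1.36\\
3 & 0.0149 & 0.0368 & 2.46 & 2.46\\
4 & 0.0073 & 0.0368 & 5.02 & 5.02\\
5 & 0.0034 & 0.0337 & 10.00 & 10.92\\ \hline
\end{tabular}
\end{table}

The relay transmits with probability $G_0/N$, so it forwards a vanishing share of the traffic. With fixed acceptance probabilities it must refuse almost every packet, and in the limit it brings no gain. Under the switching rule it accepts every packet during a small fraction of the time. This is enough to empty the sources and return the network to its lightly loaded regime, where they deliver their packets directly. The transport condition is binding in the first four rows, and the escape condition in the last.

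\section{Conclusion}\label{sec:concl}

For large networks with transmission probabilities $O(1/N)$, we determined the stability region of static partial cooperation in every topology. We also determined the region of optimal flow control in topologies with a small cover. Static controllers are asymptotically optimal in all topologies exactly when $G\le1$. For $G>1$, their worst-case loss is the factor $e^{G-1}/G$.

The achievability results are asymptotic, and the frame lengths in the proof are far too long for practice. For $G>1$ and networks without a small cover, we have determined the optimal region only within the factor $g(G)$. Closing that gap remains open, as do the cases of nodes with transmission probabilities much larger than $1/N$ and of multi-packet reception.

\end{document}
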